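# HOW MUCH CAN CLIENT PARTICIPATION AMPLIFY THE NOISE IN A UNIFIED MEMORY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the federated method TRUSS, the server model is the average of one stored vector per client. A gradient error therefore stays in the model until its client returns, and meanwhile the other clients copy it into their own memories. We ask how far a participation schedule can raise the resulting noise floor above its full-participation level. The answer depends on $N\beta h$, the product of the client count, the smoothness constant and the effective step size. For convex objectives, the worst amplification over all schedules is $\Theta(\log(2+N\beta h))$. For non-convex objectives, it is $\Theta(1)$ when $N\beta h\le1/48$ and infinite when $N\beta h\ge25$. Both lower bounds hold with identical objectives and stationary independent participation. The upper bounds allow local steps, arbitrary heterogeneity, correlated participation and unbounded absences. They follow from an exact second-moment identity for backward participation weights, and give unmodified TRUSS convergence rates governed by the mean age of its memories.

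## 1 INTRODUCTION

TRUSS (Anonymous, 2027) corrects client drift and participation bias with one model-sized memory per client. An active client overwrites its memory with a gradient step from the server model, and the server model equals the average memory. With $N$ clients, $K$ local steps, gradient variance $\sigma^2$ and effective step $h$, full participation leaves a noise floor of order $h\sigma^2/(NK)$ in convex objective value. In squared gradient norm the floor is $\beta h\sigma^2/(NK)$. The factor $1/N$ is the source of linear speedup.

Unequal participation threatens this factor. If one client leaves while the others continue, its last gradient error enters every later average. On a flat objective, the weight of that error in the model grows from $1/N$ to one. The existing analysis pays for this with a power of the ratio between the largest and smallest participation probabilities, and its step-size cap vanishes with the smallest probability. It does not say whether any of this loss is real.

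We fix the step sizes and ask for the largest noise floor that *any* schedule can produce. Table 1 gives the answer.

**Table 1: Worst noise floor over all schedules, relative to full participation.**

| Objectives | $N\beta h\le 1/48$ | $N\beta h\ge25$ |
|---|---|---|
| Smooth convex | $\Theta(1)$ | $\Theta(\log(N\beta h))$ |
| Smooth non-convex | $\Theta(1)$ | $\infty$ |

Step sizes satisfy (4.2). Corollary 2 gives the precise statement.

**Contributions.**

- **A conservation law.** The squared influences of all gradient errors have a sum that is fixed, within a factor of two, by the sum of those influences. This holds for every schedule (Section 5).
- **A tight logarithm for convex objectives.** No schedule amplifies noise by more than $O(\log(2+N\beta h))$, and a stationary power law attains this order (Theorems 1 and 3).
- **A threshold for non-convex objectives.** Below $h\asymp1/(N\beta)$, every schedule preserves the full variance reduction. Above it, *adding* participation can raise the floor by an arbitrarily large factor (Theorems 2 and 4).
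- **Rates without a participation model.** The bounds cover correlated and vanishing availability, which the TRUSS paper leaves open. They also remove its imbalance factors from the leading term (Corollary 1).

## 2 RELATED WORK

**Averaging stored models.** With one exact local gradient, TRUSS has the update of Finito and MISO (Defazio et al., 2014; Mairal, 2015). DAve-RPG uses the same averaging to obtain delay-independent step sizes for convex problems with exact gradients (Mishchenko et al., 2020). AREA is a stochastic relative analyzed under a probabilistic arrival model (Iakovidou and Kim, 2024). Our closest reference is the TRUSS paper, which assumes independent participation with probabilities bounded below. We know of no earlier tight bound on the noise floor of these methods over all schedules.

**Arbitrary participation and delays.** FedSUM allows arbitrary schedules and heterogeneity (You and Pu, 2025). Its leading term uses the time average of the *largest* client delay, and its step size and transient term use the overall maximum delay. Leading terms that average over clients are known for MIFA under additional assumptions (Gu et al., 2021), and for fixed worker speeds (Tyurin and Richtárik, 2023; Mahran et al., 2026). Those bounds retain the slowest client elsewhere. The delay-robust guarantees of Mishchenko et al. (2022) and Koloskova et al. (2022) concern identical objectives or bounded heterogeneity. Harm from stale updates and from time-varying mixing has been studied for other algorithms by Rodio and Neglia (2024) and Wang et al. (2026).

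**Analytical tools.** We take backward weights and shifted memories from the TRUSS paper. The weights form an absolute probability sequence (Touri and Nedić, 2014). The zero-sum case of our identity corresponds to that paper's retained-noise bound, its Lemma A.5. We also use virtual iterates (Mania et al., 2017) and local-step estimates in the style of SCAFFOLD (Karimireddy et al., 2020). Our Lemma A.5 is a martingale form of the follow-the-leader bound for squared loss (Cesa-Bianchi and Lugosi, 2006).

## 3 PROBLEM SETUP

We minimize $f=N^{-1}\sum_{i=1}^Nf_i$ over $\mathbb R^d$ from a deterministic point $x^0$.

**Assumption 1** (Arbitrary participation). The active sets $\mathcal S^1,\dots,\mathcal S^R\subseteq\{1,\dots,N\}$ are arbitrary. If they are random, they are independent of the oracle samples.

**Assumption 2** (Stochastic gradients). Each oracle call uses a fresh independent sample and returns an unbiased estimate $g_i(x)$ of $\nabla f_i(x)$ with variance at most $\sigma^2$.

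**Assumption 3** (Smoothness). Each $\nabla f_i$ is $\beta$-Lipschitz, and $f_{\inf}=\inf f>-\infty$.

Unless stated otherwise, expectations are conditional on the schedule. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

Let $\ell_i(t)$ be the last round up to $t$ in which client $i$ was active, or $0$ if there is none. The ages of the memories are

$$\tau_i^t=t+1-\ell_i(t),\qquad \tau_{\rm mean}=\frac1{N(R+1)}\sum_{t=0}^R\sum_i\tau_i^t,\qquad \tau_{\max}=\max_{i,t}\tau_i^t .$$

## 4 THE TRUSS ALGORITHM

Let $h=K\eta_g\eta_\ell$ and $m_i^0=x^0$. In round $r$, each active client starts from $y_i^{r,0}=x^{r-1}$ and takes $K$ steps

$$y_i^{r,k+1}=y_i^{r,k}-\eta_\ell\Big(g_i(y_i^{r,k})+\frac{m_i^{r-1}-x^{r-1}}h\Big).$$

It adds $\eta_g(y_i^{r,K}-x^{r-1})$ to its memory. The server adds $1/N$ times the sum of these increments to its model. Inactive memories are unchanged. Summing the local steps gives

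$$m_i^r=x^{r-1}-h\hat g_i^r\quad(i\in\mathcal S^r),\qquad \hat g_i^r=\frac1K\sum_{k<K}g_i(y_i^{r,k}),\qquad x^r=\frac1N\sum_im_i^r. \tag{4.1}$$

Throughout, we use the schedule-independent conditions

$$\eta_g\ge\sqrt N,\qquad 0<h\le\frac1{48\beta}. \tag{4.2}$$

## 5 NOISE IN A UNIFIED MEMORY

### 5.1 A conservation law for backward weights

We apply the backward recursion of the TRUSS paper to the realized indicators $I_i^r=\mathbf 1\{i\in\mathcal S^r\}$, normalized so that the weights sum to one:

$$W_i^R=\frac1N,\qquad \gamma_r=\sum_{i\in\mathcal S^r}W_i^r,\qquad W_i^{r-1}=(1-I_i^r)W_i^r+\frac{\gamma_r}N. \tag{5.1}$$

Then $x^R=x^0-h\sum_{r=1}^R\sum_{i\in\mathcal S^r}W_i^r\hat g_i^r$, so $W_i^r$ is the influence of one update on the final model. Put $\mathcal S^0=\{1,\dots,N\}$ and $\gamma_{R+1}=1$. Define the *effective number of rounds* and the *weight imbalance* by

$$\Gamma=\sum_{r=1}^{R+1}\gamma_r,\qquad \chi=\max_{0\le r\le R}N\sum_i(W_i^r)^2 .$$

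A single influence can be close to one. Nevertheless, every schedule satisfies

$$\sum_{r=0}^R\sum_{i\in\mathcal S^r}(W_i^r)^2=\frac1N\sum_{r=1}^{R+1}\gamma_r(2-\gamma_r)\in\Big[\frac\Gamma N,\frac{2\Gamma}N\Big]. \tag{5.2}$$

Thus, on a flat objective, no schedule can do more than double the variance per effective round. The identity also shows that effective rounds are plentiful. Lemma A.3 proves

$$\Gamma\ge\frac{R+1}{4\tau_{\rm mean}},\qquad 1\le\chi\le\min\{N,\tau_{\max}\}. \tag{5.3}$$

### 5.2 How curvature produces amplification

The following picture motivates the results and is not used in the proofs. Suppose that all objectives equal $f$, and that $j$ clients stay away while the others keep working. The model then seeks a stationary point of

$$f(x)+\frac{j}{2(N-j)h}\|x-m\|^2,$$

where $m$ is the mean of the absent memories.

The center $m$ carries noise of variance $h^2\sigma^2/(jK)$. In a direction of curvature about $j/(Nh)$, this costs about $h\sigma^2/(NK)$, whatever the value of $j$. Such curvature is allowed when $j\le N\beta h$. Each dyadic range of $j$ can contribute once, which gives the logarithm.

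When $N\beta h$ is large, the penalty from one absent client is also too weak to make a non-convex $f$ convex. Noise can then move the model into a local minimum of the penalized function where $\nabla f$ is large. The model can remain there until that client returns.

## 6 CONVERGENCE GUARANTEE

We weight each server iterate by its share of the effective rounds:

$$\mathrm{Gap}_R=\frac1\Gamma\sum_{t=0}^R\gamma_{t+1}\,\mathbb E[f(x^t)-f_{\inf}],\qquad \mathrm{Grad}_R=\frac1\Gamma\sum_{t=0}^R\gamma_{t+1}\,\mathbb E\|\nabla f(x^t)\|^2 .$$

The weights depend only on the schedule and are uniform under full participation. Assumptions 1–3 and (4.2) are in force below.

**Theorem 1** (Convex objectives). *Suppose that every $f_i$ is convex and that $x^*$ minimizes $f$. Put $D_0=\|x^0-x^*\|^2$ and $B_*=\max_i\|\nabla f_i(x^*)\|^2$. For every schedule,*

$$\mathrm{Gap}_R\lesssim\frac{D_0}{h\Gamma}+\frac{hB_*}{\Gamma}+\frac{h\sigma^2}{NK}\log(2+N\beta h).$$

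**Theorem 2** (Non-convex objectives). *Put $F_0=f(x^0)-f_{\inf}$ and $B_0=N^{-1}\sum_i\|\nabla f_i(x^0)\|^2$. If $\chi\beta h\le1/48$, then*

$$\mathrm{Grad}_R\lesssim\frac{F_0}{h\Gamma}+\frac{B_0}\Gamma+\frac{\beta h\sigma^2}{NK}.$$

*In particular, this holds for every schedule when $N\beta h\le1/48$.*

**Corollary 1** (Rates in communication rounds). *Let the schedule be deterministic or random, with $\mathbb E\tau_{\rm mean}\le\tau$ and $\chi\le\chi_0$ almost surely. The choice $\chi_0=N$ is always valid. In the settings of Theorems 1 and 2 respectively, suitable constant steps $h$ give*

$$\mathbb E\,\mathrm{Gap}_R\lesssim\sqrt{\frac{\tau D_0\sigma^2\log(2+N)}{NKR}}+\frac{\tau(\beta D_0+B_*/\beta)}R,$$

$$\mathbb E\,\mathrm{Grad}_R\lesssim\sqrt{\frac{\tau\beta F_0\sigma^2}{NKR}}+\frac{\tau(\chi_0\beta F_0+B_0)}R .$$

**Remark** (Comparison). Under independent participation with $p_i^r\ge\delta_i$, we may take $\tau=N^{-1}\sum_i1/\delta_i$. Suppose that one client has probability $\delta\le 1/2$ and the others are always active. The participation factor under the non-convex square root then has order

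- $\delta^{-5/2}$ in the optimized bound of the TRUSS paper,
- $\delta^{-1}$ for FedSUM,
- $1+(N\delta)^{-1}$ in Corollary 1.

The first two results use uniform averages over rounds. Our transient term contains $\chi_0$ and is not always smaller than theirs.

**Remark** (Vanishing availability). Every interval of rounds in which all clients appear contributes at least one to $\Gamma$ (Lemma A.3). Hence $\Gamma\to\infty$ whenever each client returns infinitely often, however rarely. Both bounds then tend to zero for $h$ proportional to $\Gamma^{-1/2}$.

## 7 LOWER BOUNDS

Both constructions use identical objectives, start at a global minimizer, and have bounded additive noise. Participation is stationary and independent across clients and rounds. Expectations in the next two theorems include the participation. Both hold for every $K$, every $\sigma>0$ and all steps satisfying (4.2).

**Theorem 3** (The logarithm is necessary). *Let $N\beta h\ge1$ and $p_i=(i/N)^2$. There is a convex quadratic problem with*

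$$\liminf_{t\to\infty}\mathbb E[f(x^t)-f_{\inf}]\ge\frac{h\sigma^2}{72NK}\log(N\beta h).$$

**Theorem 4** (Unbounded amplification). *Let $N\beta h\ge25$ and $0<\delta\le1/(6N)$. Let $p_1=\delta$ and $p_2=\dots=p_N=1$. There is a one-dimensional problem with*

$$\mathbb E|f'(x^t)|^2\gtrsim\frac{\sigma^2}{\delta N^3K}\qquad\text{for every }t\ge1/\delta .$$

To isolate the noise floor, fix $N,K,\beta,\sigma,\eta_g,h$ and consider problems in which $x^0$ minimizes every $f_i$. Taking suprema over these problems, all horizons and all schedules, define

$$\mathcal A_{\rm cvx}=\frac{NK}{h\sigma^2}\sup_{f_i\text{ convex}}\mathrm{Gap}_R,\qquad \mathcal A_{\rm ncvx}=\frac{NK}{\beta h\sigma^2}\sup\mathrm{Grad}_R .$$

**Corollary 2** (Worst-case amplification). *We have $\mathcal A_{\rm cvx}\asymp\log(2+N\beta h)$. Moreover, $\mathcal A_{\rm ncvx}\asymp1$ if $N\beta h\le1/48$, and $\mathcal A_{\rm ncvx}=\infty$ if $N\beta h\ge25$.*

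**Remark** (More participation can hurt). In Theorem 4, cancel all participation in the rounds that client 1 misses. The new schedule has $\chi=1$, so Theorem 2 bounds its floor by $O(\beta h\sigma^2/(NK))$ for the same problem and steps. The additional work of clients $2,\dots,N$ therefore raises the floor by a factor that diverges as $\delta\to0$.

## 8 CONCLUSION

A conservation law protects the variance reduction of a unified memory under every schedule. Curvature weakens this protection once $h$ exceeds the order $1/(N\beta)$. The loss is logarithmic for convex objectives and unbounded otherwise. We locate the non-convex threshold only up to a constant factor. Our upper bounds concern weighted averages over rounds, and they exclude schedules that react to the gradient noise.

## A CONVERGENCE ANALYSIS

### A.1 Notation and local steps

Fix the schedule, and let $\mathcal F_{r-1}$ be the history before round $r$. All iterates are square integrable by Assumptions 2 and 3. An overline denotes the average over clients, and $V(v)=\overline{\|v\|^2}-\|\bar v\|^2$. An array $(v_i^r)$ is *held* if $v_i^r=v_i^{r-1}$ whenever $i\notin\mathcal S^r$. Write

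$$\mathsf S[X_t]=\sum_{t=0}^R\gamma_{t+1}\mathbb EX_t,\qquad s^2=\frac{2\sigma^2}K,\qquad \mathcal M=\frac{h^2s^2\Gamma}N .$$

For $r\ge1$ and $i\in\mathcal S^r$, set

$$G_i^r=\mathbb E[\hat g_i^r\mid\mathcal F_{r-1}],\qquad \xi_i^r=\hat g_i^r-G_i^r,\qquad Z_i^r=\max_{k\le K}\mathbb E\big[\|y_i^{r,k}-x^{r-1}\|^2\mid\mathcal F_{r-1}\big].$$

Extend these to held arrays that vanish at $r=0$.

**Lemma A.1** (Local steps). *Given $\mathcal F_{r-1}$, the vectors $\xi_i^r$, $i\in\mathcal S^r$, are independent and centered, with second moments at most $s^2$. With $x=x^{r-1}$,*

$$\|G_i^r-\nabla f_i(x)\|^2\le\beta^2Z_i^r,\qquad Z_i^r\le\frac2N\|m_i^{r-1}-x+h\nabla f_i(x)\|^2+\frac{h^2s^2}N. \tag{A.1}$$

*Proof.* Condition on $\mathcal F_{r-1}$ and put $T=K\eta_\ell=h/\eta_g$, so that $\beta T\le1/48$. Independence follows from Assumption 2.

*Variance.* A local step applies a $(1+\eta_\ell\beta)$-Lipschitz map and adds uncorrelated noise. The variance $v_k$ of $y_i^{r,k}$ thus satisfies $v_{k+1}\le(1+\eta_\ell\beta)^2v_k+\eta_\ell^2\sigma^2$. Hence $v_K\le2K\eta_\ell^2\sigma^2$, and $\hat g_i^r$ has variance $v_K/T^2\le s^2$.

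*Drift.* The first inequality in (A.1) follows from Jensen's inequality and smoothness. Let $e=\nabla f_i(x)+(m_i^{r-1}-x)/h$. Each local direction is the sum of $e$, an oracle error and $\nabla f_i(y_i^{r,k})-\nabla f_i(x)$. Minkowski's inequality gives

$$\sqrt{Z_i^r}\le T\sqrt{\|e\|^2+\sigma^2/K}+\beta T\sqrt{Z_i^r}.$$

Now use $(1-\beta T)^{-2}\le2$ and $T^2\le h^2/N$. □

Errors from distinct updates are orthogonal. Therefore

$$\mathbb E\|\bar\xi^t\|^2\le s^2/N,\qquad \mathbb E\|\xi_i^t-\bar\xi^t\|^2\le s^2. \tag{A.2}$$

### A.2 Backward weights

For a terminal round $t$, a vector $U^t\in\mathbb R^N$ and a discount $c\in[0,1)$, define

$$\kappa_r=\sum_{i\in\mathcal S^r}U_i^r,\qquad U_i^{r-1}=(1-I_i^r)U_i^r+\frac{(1-c)\kappa_r}N. \tag{A.3}$$

Put $Q_r=\sum_iU_i^r$ and $A_r=\sum_i(U_i^r)^2$. Then $Q_{r-1}=Q_r-c\kappa_r$.

**Lemma A.2** (One-round identities). *For every held array $v$,*

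$$\sum_iU_i^rv_i^r=\sum_iU_i^{r-1}v_i^{r-1}+\sum_{i\in\mathcal S^r}U_i^r\big(v_i^r-(1-c)\bar v^{r-1}\big). \tag{A.4}$$

*Moreover,*

$$\sum_{i\in\mathcal S^r}(U_i^r)^2=A_r-A_{r-1}+\frac{1-c}N\,\kappa_r\big(2Q_r-(1+c)\kappa_r\big). \tag{A.5}$$

*Proof.* Multiplying (A.3) by $v_i^{r-1}$ and summing gives (A.4). Squaring (A.3) and summing gives

$$A_{r-1}=A_r-\sum_{i\in\mathcal S^r}(U_i^r)^2+\frac{2(1-c)\kappa_r(Q_r-\kappa_r)+(1-c)^2\kappa_r^2}N,$$

which is (A.5). □

Take $U=W$ and $c=0$. Summing (A.5), with $Q_r=1$ and $A_R=1/N$, proves (5.2). Summing (A.4) gives, for every held array,

$$\sum_{t=0}^R\gamma_{t+1}\bar v^t=\sum_{r=0}^R\sum_{i\in\mathcal S^r}W_i^rv_i^r. \tag{A.6}$$

In particular, the total drift $\mathcal Z:=\mathsf S[\bar Z^t]$ equals $\sum_{r=1}^R\sum_{i\in\mathcal S^r}W_i^r\,\mathbb EZ_i^r$.

**Lemma A.3** (Effective rounds). *The bounds (5.3) hold. If every client appears in rounds $a,\dots,b$, then $\sum_{r=a}^b\gamma_r\ge1$.*

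*Proof.* For $v_i^t=\ell_i(t)$, the right side of (A.6) is $\sum_{r\le R}r\gamma_r$. It follows that $\sum_t\gamma_{t+1}\bar\tau^t=R+1$.

Let $L_i^t\ge\tau_i^t$ be the number of times in $\{0,\dots,R\}$ at which client $i$ holds the memory that it holds at time $t$. A memory with lifetime $L$ has ages $1,\dots,L$, whose sum is at least $L^2/2$. By (A.6), Cauchy–Schwarz and (5.2),

$$(R+1)^2\le\Big(\sum_{r=0}^R\sum_{i\in\mathcal S^r}W_i^rL_i^r\Big)^2\le\frac{2\Gamma}N\cdot2N(R+1)\tau_{\rm mean}.$$

This bounds $\Gamma$. By (5.1), $NW_i^r$ is a sum of at most $\tau_{\max}$ numbers $\gamma_{t+1}\le1$. Since $W^r$ is a probability vector, the bounds on $\chi$ follow.

Finally, at client $i$'s last active round $r\le b$ we have $W_i^r\ge W_i^b$. Summing over $i$ proves the last claim. □

**Lemma A.4** (Discounted weights). *If $U_i^t=1/N$ and $0<c<1$, then*

$$\sum_{r=1}^t\frac1{Q_r}\sum_{i\in\mathcal S^r}(U_i^r)^2\le\frac{3+\log_+(Nc)}{Nc},\qquad \log_+=\max\{\log,0\}.$$

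*Proof.* The weights are nonnegative, $0<Q_0\le\dots\le Q_t=1$, and $\sum_r\kappa_r\le1/c$. Thus

$$U_i^r\le\frac1N+\frac{1-c}{Nc}=\frac1{Nc},\qquad \frac{A_{r-1}}{Q_{r-1}}\le\max_iU_i^{r-1}\le\min\Big\{Q_r,\frac1{Nc}\Big\}.$$

Dividing (A.5) by $Q_r$ gives

$$\frac1{Q_r}\sum_{i\in\mathcal S^r}(U_i^r)^2\le\Big(\frac{A_r}{Q_r}-\frac{A_{r-1}}{Q_{r-1}}\Big)+\frac{2(1-c)\kappa_r}N+\frac{A_{r-1}}{Q_{r-1}}\cdot\frac{Q_r-Q_{r-1}}{Q_r}.$$

Summed over $r$, the first two terms contribute at most $1/N+2(1-c)/(Nc)\le2/(Nc)$. The last contributes at most

$$\int_0^1\min\Big\{1,\frac1{Ncu}\Big\}\,du\le\frac{1+\log_+(Nc)}{Nc}. \qquad\square$$

### A.3 Convex objectives

**Lemma A.5** (Averaging with dependent noise). *Let $q_i^r\ge0$, for $0\le r\le t$ and $i\in\mathcal S^r$, be deterministic and sum to one. Let $Q_r$ be their total through round $r$. Let $b_i^0$ be deterministic and $b_i^r$ be $\mathcal F_{r-1}$-measurable. For every $\alpha>0$, with $0/0=0$,*

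$$\mathbb E\Big\|\sum_{r,i}q_i^r(b_i^r-\alpha\xi_i^r)\Big\|^2\le\sum_{r,i}q_i^r\,\mathbb E\|b_i^r\|^2+\alpha^2s^2\sum_{r\ge1}\sum_i\frac{(q_i^r)^2}{Q_r}.$$

*Proof.* Let $X_r$ be the partial sum through round $r$. Lemma A.1 gives

$$\mathbb E\|X_r\|^2\le\mathbb E\Big\|X_{r-1}+\sum_iq_i^rb_i^r\Big\|^2+\alpha^2s^2\sum_i(q_i^r)^2.$$

By Cauchy–Schwarz, the squared norm on the right is at most $Q_r\big(\|X_{r-1}\|^2/Q_{r-1}+\sum_iq_i^r\|b_i^r\|^2\big)$. Divide by $Q_r$ and telescope, starting from $\|X_0\|^2/Q_0\le\sum_iq_i^0\|b_i^0\|^2$. □

*Proof of Theorem 1.*

*Shift the problem.* Subtract from each $f_i$ its tangent plane at $x^*$, add $h\nabla f_i(x^*)$ to $m_i$, and translate $x^*$ to zero. This preserves the local directions and the identity $x=\bar m$. We may therefore assume

$$f_i\ge0=f_i(0),\qquad \|m_i^0\|^2\le D:=2D_0+2h^2B_* .$$

Nonnegativity and smoothness give $\|\nabla f_i\|^2\le2\beta f_i$, and hence

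$$f_i(y)\le2f_i(x)+\beta\|y-x\|^2\quad\text{for all }x,y. \tag{A.7}$$

Convexity and smoothness give $\langle\nabla f_i(y),x\rangle\ge f_i(x)-\frac\beta2\|y-x\|^2$. For $i\in\mathcal S^r$ and $x=x^{r-1}$, it follows that

$$\langle G_i^r,x\rangle\ge f_i(x)-\tfrac\beta2Z_i^r,\qquad \|G_i^r\|^2\le4\beta f_i(x)+2\beta^2Z_i^r. \tag{A.8}$$

Consequently, for $0<\alpha\le1/(4\beta)$,

$$\|x-\alpha G_i^r\|^2\le\|x\|^2-\alpha f_i(x)+2\alpha\beta Z_i^r. \tag{A.9}$$

Define the held array $a=m+h\xi$, so that $a_i^r=x^{r-1}-hG_i^r$ at a refresh. Put

$$\mathcal L=\sum_{r=1}^R\sum_{i\in\mathcal S^r}W_i^r\,\mathbb Ef_i(x^{r-1}),\qquad \mathcal V=\mathsf S[V(a^t)],\qquad H_N=\sum_{j=1}^N\frac1j .$$

*Bound the dispersion.* Apply Lemma A.5 with $b=a$, $\alpha=2h$ and weight $1/N$ on each entry held at time $t$. The $j$th oldest entry has $Q_r\ge j/N$, so

$$\mathbb E\|\bar a^t-2h\bar\xi^t\|^2\le\mathbb E\overline{\|a^t\|^2}+4h^2s^2H_N/N.$$

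Since $x^t$ is the midpoint of $\bar a^t$ and $\bar a^t-2h\bar\xi^t$,

$$\mathbb E\|x^t\|^2\le\mathbb E\overline{\|a^t\|^2}-\tfrac12\mathbb EV(a^t)+2h^2s^2H_N/N.$$

Multiply by $\gamma_{t+1}$ and sum. Apply (A.6) to $\|a\|^2$, and then (A.9) with $\alpha=h$. The terms $\|x^t\|^2$ with $t<R$ cancel, leaving

$$h\mathcal L+\tfrac12\mathcal V\le D+2\beta h\mathcal Z+2H_N\mathcal M. \tag{A.10}$$

*Bound the drift.* In (A.1), write $m_i-x=(a_i-\bar a)-h(\xi_i-\bar\xi)$. Use $\|a_i-\bar a\|^2\le NV(a)$, (A.2) and the three-term square bound. Summing with weights $W_i^r$ gives

$$\mathcal Z\le6\mathcal V+12\beta h^2\mathcal L+7\mathcal M\le12\big(h\mathcal L+\tfrac12\mathcal V\big)+7\mathcal M.$$

Since $\beta h\le1/48$, (A.10) yields $h\mathcal L+\frac12\mathcal V\le2D+5H_N\mathcal M$.

Set $c=4\beta h$ and $\lambda=1+\log_+(Nc)$. Then $cH_N\le c(1+\log\frac1c)+c\log(Nc)\le\lambda$. Hence

$$\beta h(\mathcal V+\mathcal Z)\lesssim D+\lambda\mathcal M. \tag{A.11}$$

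*Replace $H_N$ by $\lambda$ in the loss bound.* Let $\alpha=1/(4\beta)$ and $b_i^r=x^{r-1}-\alpha G_i^r$. Since $h=c\alpha$, a refresh can be written as

$$m_i^r=(1-c)\bar m^{r-1}+c\,(b_i^r-\alpha\xi_i^r).$$

Fix $t$ and take the weights of Lemma A.4. By (A.4),

$$x^t=\sum_iU_i^0m_i^0+\sum_{r=1}^t\sum_{i\in\mathcal S^r}cU_i^r(b_i^r-\alpha\xi_i^r).$$

The coefficients through round $r$ sum to $Q_r$.

Define a nonnegative held array by $v_i^0=\|m_i^0\|^2$ and the refresh $v_i^r=(1-c)\bar v^{r-1}+c\,\mathbb E\|b_i^r\|^2$. By (A.4), $\bar v^t$ is the same convex combination of the numbers $\|m_i^0\|^2$ and $\mathbb E\|b_i^r\|^2$. Lemmas A.4 and A.5 therefore give, for every $t$,

$$\mathbb E\|x^t\|^2\le\bar v^t+\frac{3\lambda h^2s^2}{Nc}.$$

Combining this with (A.9), each refresh satisfies

$$v_i^r\le\bar v^{r-1}-h\,\mathbb Ef_i(x^{r-1})+2\beta h\,\mathbb EZ_i^r+3\lambda h^2s^2/N.$$

Apply (A.6), and use $\bar v^R\ge0$ and (A.11):

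$$h\mathcal L\le D+2\beta h\mathcal Z+3\lambda\mathcal M\lesssim D+\lambda\mathcal M. \tag{A.12}$$

*Return to the server model.* By (A.7),

$$f(x^t)\le\frac2N\sum_if_i(a_i^t)+\beta V(a^t)+\beta h^2\|\bar\xi^t\|^2.$$

Initially $f_i(a_i^0)\le\beta D/2$. At a refresh, (A.7) and (A.8) give $f_i(a_i^r)\le3f_i(x^{r-1})+\beta Z_i^r$. Hence (A.6) and (A.2) imply

$$\mathsf S[f(x^t)]\le\beta D+6\mathcal L+2\beta\mathcal Z+\beta\mathcal V+\beta\mathcal M.$$

By (A.11) and (A.12), this is $O((D+\lambda\mathcal M)/h)$. Divide by $\Gamma$ and use $\lambda\asymp\log(2+N\beta h)$. □

### A.4 Non-convex objectives

For the analysis, append a round $R+1$ with full participation and $W_i^{R+1}=1/N$. This agrees with (5.1) and with $\gamma_{R+1}=1$. Write $v_W^t=\sum_iW_i^tv_i^t$.

**Lemma A.6** (Dispersion). *Let $\psi$ be held, with equal entries at time zero and refresh $\psi_i^r=\bar\psi^{r-1}-e^{r-1}$, for arbitrary vectors $e^t$. Then*

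$$\psi_W^r=\psi_W^{r-1}-\gamma_re^{r-1},\qquad \|\psi_W^t-\bar\psi^t\|^2\le(\chi-1)V(\psi^t),\qquad \mathsf S[V(\psi^t)]\le4\chi\,\mathsf S[\|e^t\|^2].$$

*Proof.* The first claim is (A.4). The second follows from Cauchy–Schwarz and $\sum_i(W_i^t-1/N)^2\le(\chi-1)/N$.

For the third, let $E_r=\min_p\sum_iW_i^r\|\psi_i^r-p\|^2$, attained at $p=\psi_W^r$. Apply (A.4) to $\|\psi_i-p\|^2$ with $p=\psi_W^{r-1}$. With $\psi$ and $e$ evaluated at time $r-1$,

$$E_r-E_{r-1}\le\gamma_r\big(-V(\psi)-2\langle e,\bar\psi-\psi_W\rangle+\|e\|^2\big)\le\gamma_r\big(-\tfrac12V(\psi)+2\chi\|e\|^2\big).$$

The last step uses the second claim and Young's inequality. Sum over $r\le R+1$, with $E_0=0\le E_{R+1}$. □

*Proof of Theorem 2.*

*Separate gradients from noise.* Let $\phi$ be held, with $\phi_i^0=x^0$ and refresh $\phi_i^r=x^{r-1}$. Then $m=\phi-hG-h\xi$. By linearity, $\phi=\psi+\nu$ for the held arrays with $\psi_i^0=x^0$, $\nu_i^0=0$ and refreshes

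$$\psi_i^r=\bar\psi^{r-1}-h\bar G^{r-1},\qquad \nu_i^r=\bar\nu^{r-1}-h\bar\xi^{r-1}.$$

With $\mathcal G=\mathsf S[\|\bar G^t\|^2]$, Lemma A.6 and (A.2) give

$$\mathsf S[V(\psi^t)]\le4\chi h^2\mathcal G,\qquad \mathsf S[V(\nu^t)]\le4\chi\mathcal M. \tag{A.13}$$

The array $n=\nu-h\xi$ has refresh $n_i^r=\bar n^{r-1}-h\xi_i^r$. Define $z^t=\psi_W^t+n_W^t$. Then $z^0=x^0$, and (A.4) gives

$$z^r=z^{r-1}-h\gamma_r\bar G^{r-1}-h\sum_{i\in\mathcal S^r}W_i^r\xi_i^r. \tag{A.14}$$

*Bound the distances.* Run (A.3) with $c=0$ from $U_i^t=W_i^t-1/N$. By (A.4), $n_W^t-\bar n^t=-h\sum_{r=1}^t\sum_{i\in\mathcal S^r}U_i^r\xi_i^r$. Here $Q_r=0$, so (A.5) bounds the sum of the squared weights by $A_t$. Thus

$$\mathbb E\|n_W^t-\bar n^t\|^2\le\frac{(\chi-1)h^2s^2}N,\qquad \mathbb E\|n_W^t-\bar\nu^t\|^2\le\frac{2\chi h^2s^2}N.$$

Let $P_t=\overline{\|\phi^t-z^t\|^2}$ and $X_t=\overline{\|\phi^t-x^t\|^2}$. We have

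$$P_t\le2\chi V(\psi^t)+2V(\nu^t)+2\|\bar\nu^t-n_W^t\|^2,\qquad X_t=V(\phi^t)+h^2\|\bar G^t+\bar\xi^t\|^2.$$

Together with (A.13), these give

$$\mathsf S[P_t]\le8\chi^2h^2\mathcal G+12\chi\mathcal M,\qquad \mathsf S[X_t]\le10\chi(h^2\mathcal G+\mathcal M). \tag{A.15}$$

*Bound the initialization and drift errors.* Put $\epsilon_i^t=G_i^t-\nabla f_i(\phi_i^t)$. Before client $i$ first participates, $\epsilon_i^t=-\nabla f_i(x^0)$. Afterwards, $\|\epsilon_i^t\|^2\le\beta^2Z_i^t$.

Let $\rho_t$ be the fraction of clients that have not yet participated. Then $\|\bar\epsilon^t\|^2\le2\beta^2\bar Z^t+2\rho_tB_0$, and (A.6) gives $\mathsf S[\rho_t]=1$. Hence

$$\mathsf S[\|\bar\epsilon^t\|^2]\le2\beta^2\mathcal Z+2B_0. \tag{A.16}$$

At time $r-1$,

$$\|m_i-x+h\nabla f_i(x)\|\le(1+\beta h)\|\phi_i-x\|+h\|\epsilon_i\|+h\|\xi_i\|.$$

Insert this in (A.1), and use $\|\phi_i-x\|^2\le NX_{r-1}$ and $Z_i^{r-1}\le N\bar Z^{r-1}$. Each initial gradient occurs in at most one update, whose weight is at most one. Therefore

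$$\mathcal Z\le8\,\mathsf S[X_t]+6\beta^2h^2\mathcal Z+6h^2B_0+7\mathcal M.$$

With (A.15), this gives

$$\mathcal Z\le88\chi(h^2\mathcal G+\mathcal M)+7h^2B_0. \tag{A.17}$$

*Descend along $z$.* We have

$$-\langle\nabla f(z^t),\bar G^t\rangle\le-\tfrac12\|\bar G^t\|^2+\tfrac12\|\bar G^t-\nabla f(z^t)\|^2\le-\tfrac12\|\bar G^t\|^2+\beta^2P_t+\|\bar\epsilon^t\|^2.$$

The squared weights in (A.14), summed over $1\le r\le R+1$, total at most $2\Gamma/N$. Indeed, the appended round contributes $1/N$, which is at most the term $r=0$ of (5.2). Apply smoothness to (A.14), use $\gamma_r^2\le\gamma_r$, and sum:

$$\frac{1-\beta h}2\,\mathcal G\le\frac{F_0}h+\beta^2\mathsf S[P_t]+2\beta^2\mathcal Z+2B_0+\frac{\beta\mathcal M}h.$$

By (A.15), (A.17) and $\chi\beta h\le1/48$,

$$\beta^2\mathsf S[P_t]+2\beta^2\mathcal Z\le184(\chi\beta h)^2\mathcal G+188\chi\beta^2\mathcal M+B_0\le0.08\,\mathcal G+\frac{4\beta\mathcal M}h+B_0 .$$

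Hence $0.4\,\mathcal G\le F_0/h+3B_0+5\beta\mathcal M/h$.

Finally, $\|\nabla f(x^t)\|^2\le3\|\bar G^t\|^2+3\|\bar\epsilon^t\|^2+3\beta^2X_t$. Equations (A.15)–(A.17) then give $\mathsf S[\|\nabla f(x^t)\|^2]\lesssim F_0/h+B_0+\beta\mathcal M/h$. Divide by $\Gamma$. □

*Proof of Corollary 1.* By (5.3), $\mathbb E[1/\Gamma]\le4\tau/R$. Average the two theorems over the schedule, and take respectively

$$h=\min\Big\{\frac1{48\beta},\sqrt{\frac{\tau D_0NK}{\sigma^2R\log(2+N)}}\Big\},\qquad h=\min\Big\{\frac1{48\chi_0\beta},\sqrt{\frac{\tau F_0NK}{\beta\sigma^2R}}\Big\}.$$

If $D_0=0$ or $F_0=0$, the corresponding bound is understood in the limit $h\downarrow0$. □

## B PROOFS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 3

*Construction.* Let $J=\lfloor N\beta h\rfloor$ and $x^0=0\in\mathbb R^J$. Give every client the objective

$$f(x)=\frac12\sum_{j\le J}\mu_jx_j^2,\qquad \mu_j=\frac j{Nh}\le\beta.$$

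The oracle of client $j\le J$ adds $\pm\sigma$, with equal probabilities, to coordinate $j$. The other oracles are exact.

*Reduce to one coordinate.* Fix $j$, and put $c=j/N$, $\varrho=1-\eta_\ell\mu_j$ and $M=K^{-1}\sum_{k<K}\varrho^k$. Since $K\eta_\ell\mu_j\le1$, we have $M\in[1/2,1]$. Solving the local recursion, a refresh in this coordinate is

$$m_i^r=(1-M)m_i^{r-1}+M(1-c)x^{r-1}+\mathbf 1\{i=j\}\,\omega^r.$$

The $\omega^r$ are independent and centered, with variance $h^2\sigma^2K^{-2}\sum_{k<K}\varrho^{2k}\ge M^2h^2\sigma^2/K$. Unrolling gives $x_j^t=\sum_{r=1}^tI_j^rU_j^r\omega^r$, where

$$U_i^t=\frac1N,\qquad U_i^{r-1}=(1-MI_i^r)U_i^r+\frac{1-c}N\sum_lMI_l^rU_l^r .$$

The vector $U^r$ depends only on participation after round $r$. Put $u_i(k)=\mathbb EU_i^{t-k}$ and $q_i=Mp_i$. Independence gives

$$u_i(0)=\frac1N,\qquad u_i(k+1)=(1-q_i)u_i(k)+\frac{1-c}N\sum_lq_lu_l(k).$$

By Jensen's inequality,

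$$\mathbb E(x_j^t)^2\ge\frac{Mh^2\sigma^2}K\,q_j\sum_{k<t}u_j(k)^2. \tag{B.1}$$

*Evaluate a generating function.* Let $\zeta=1/(1+q_j)$ and $\tilde u_i=\sum_{k\ge0}\zeta^ku_i(k)$. The recursion yields

$$\tilde u_i=\frac{Y}{N\zeta(q_i+q_j)},\qquad Y=1+(1-c)\zeta\sum_lq_l\tilde u_l .$$

Solving for $Y$,

$$\frac1Y=1-\frac{1-c}N\sum_l\frac{l^2}{l^2+j^2}\le c+\frac1N\sum_l\frac{j^2}{l^2+j^2}\le\Big(1+\frac\pi2\Big)\frac jN\le\frac{3j}N.$$

Since $1-\zeta^2\ge2\zeta^2q_j$, Cauchy–Schwarz gives

$$q_j\sum_{k\ge0}u_j(k)^2\ge q_j(1-\zeta^2)\tilde u_j^2\ge\frac{Y^2}{2N^2}\ge\frac1{18j^2}.$$

By (B.1), coordinate $j$ contributes at least $h\sigma^2/(72NKj)$ to $\liminf_t\mathbb Ef(x^t)$. Sum over $j$, using $\sum_{j\le J}1/j\ge\log(J+1)\ge\log(N\beta h)$. □

### B.2 Proof of Theorem 4

*Construction.* The step conditions imply $N\ge1200$. Put $n=N-1$ and $x^0=0$. Give every client the objective

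$$f(x)=A(1-\cos x),\qquad A=\frac{20}{nh}\le\beta .$$

Client 1 has an exact oracle. Each oracle call of another client has, with probability $\varepsilon=\delta/(nK)$, an additive error uniform on $[-120NK/h,\,120NK/h]$. Otherwise it is exact. We call such an error a *kick*. The oracle variance is $\sigma_0^2=4800\,\delta N^2K/(nh^2)$, so

$$A^2=\frac{\sigma_0^2}{12\,\delta nN^2K}.$$

Replacing $f(x)$ by $\lambda^2f(x/\lambda)$ and multiplying the errors by $\lambda=\sigma/\sigma_0$ preserves smoothness. It multiplies all iterates and gradients by $\lambda$. It therefore suffices to show that $|\sin x^t|\ge1/4$ with probability bounded below by an absolute constant.

*The model is often near the slow memory.* Let $w^r=x^r-m_1^r$. Let $\theta_r\in[-1,1]$ be the average of $\sin$ over the query points of clients $2,\dots,N$ in round $r$. If client 1 is absent, (4.1) gives

$$x^r=x^{r-1}-\frac{w^{r-1}+20\theta_r}N+k_r, \tag{B.2}$$

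where each kick adds to $k_r$ an independent uniform variable on $[-120,120]$. If client 1 is present, then $|w^r|\le40/N+|k_r|$. In both cases,

$$|w^r|\le(1-1/N)|w^{r-1}|+40/N+|k_r|.$$

Since $\mathbb E|k_r|\le60\delta\le10/N$, induction gives $\mathbb E|w^r|\le50$. Thus $\mathbb P(|w^r|\le100)\ge1/2$ for every $r$.

*A kick places the model in a trap.* Fix $t\ge1/\delta$ and a round $b$ with $t-\lfloor1/\delta\rfloor<b\le t$. Let $a$ be the point with $\sin a=-1$ and $a-m_1^{b-1}\in[10,10+2\pi)$. Let $\mathcal E_b$ be the event that:

1. $|w^{b-1}|\le100$;
2. client 1 is absent in rounds $b,\dots,t$;
3. these rounds contain exactly one kick, and it occurs in round $b$;
4. $x^{b-1}+k_b\in[a+0.3,\,a+0.9]$.

Conditions 2 and 3 are independent of each other and of the past. Their probabilities are at least $1/4$ and $\delta/4$. Under condition 1, the values of $k_b$ required by condition 4 lie in $[-120,120]$. Given the past and conditions 1–3, condition 4 therefore has probability $1/400$.

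Hence $\mathbb P(\mathcal E_b)\ge\delta/12800$. These events are disjoint, because $b$ is the last round up to $t$ with a kick. Their union has probability at least $1/25600$.

*The model stays in the trap.* We show that on $\mathcal E_b$ the iterates $x^b,\dots,x^t$ lie in $\mathcal T=[a,a+1.3]$. By (B.2), $x^b\in[a+0.2,a+1]$. Every later step from a point of $\mathcal T$ has length at most $38/N<0.1$. In particular, the claim holds in round $b+1$.

Now let $b+2\le r\le t$, and suppose that $x^{r-2},x^{r-1}\in\mathcal T$. Round $r-1$ had no kick, so $|m_i^{r-1}-x^{r-1}|\le20/n+38/N$ for $i\ge2$. Every query point in round $r$ is then within

$$\frac1{\eta_g}\Big(\frac{40}n+\frac{38}N\Big)<0.1$$

of $x^{r-1}$. Thus $|\theta_r-\sin x^{r-1}|\le0.1$. Recall that $\sin(a+u)=-\cos u$.

- If $x^{r-1}\in[a,a+0.1]$, then $w^{r-1}<16.4$ and $20\theta_r<-17.8$. The step (B.2) points right.
- If $x^{r-1}\in[a+1.2,a+1.3]$, then $w^{r-1}\ge11.2$ and $20\theta_r>-9.3$. The step points left.

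Since steps are shorter than $0.1$, we conclude that $x^r\in\mathcal T$. On $\mathcal T$ we have $|\sin x|\ge\cos1.3>1/4$. □

### B.3 Proof of Corollary 2

*Upper bounds.* The initialization terms in Theorems 1 and 2 vanish when $x^0$ minimizes every $f_i$.

*Constant lower bounds.* Take full participation, $f_i(x)=\beta x^2/2$ and errors $\pm\sigma$ at every client. As in Appendix B.1, $x^r=(1-M\beta h)x^{r-1}+\omega^r$, where $M\in[1/2,1]$ and $\omega^r$ has variance at least $M^2h^2\sigma^2/(NK)$. The limiting variance of $x^r$ is at least $h\sigma^2/(4\beta NK)$. Both amplification factors are therefore at least $1/8$.

*From random to fixed schedules.* In Theorems 3 and 4, the weight $\gamma_{t+1}$ depends only on participation after round $t$, so it is independent of $x^t$. Suppose that a nonnegative function $\Phi$ has $\mathbb E\Phi(x^t)\ge e>0$ for all $t\ge t_0$. Including participation in the expectation,

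$$\mathbb E\sum_{t=0}^R\gamma_{t+1}\Phi(x^t)\ge e\,(\mathbb E\Gamma-t_0).$$

By (5.3) and Jensen's inequality, $\mathbb E\Gamma\to\infty$. For large $R$, some realized schedule therefore has $\mathsf S[\Phi(x^t)]\ge e\Gamma/2$.

With Theorem 3 and the constant lower bound, this gives $\mathcal A_{\rm cvx}\gtrsim\log(2+N\beta h)$. With Theorem 4 and $\delta\to0$, it gives $\mathcal A_{\rm ncvx}=\infty$ whenever $N\beta h\ge25$. □
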